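# Characterizing Domain Generalization by the Log-Sobolev Constant of the Representation Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization asks a model trained on several source domains to perform well on new domains drawn from the same meta-distribution. A recent theory bounds its error using the Ricci curvature of the representation space and a bound $C$ on the squared $L^2$ norms of the domain densities. That theory gives a sufficient geometric condition, but does not identify a necessary one. We answer this converse question for every complete weighted Riemannian manifold. If the space has log-Sobolev constant $\alpha>0$, then the number of source domains needed to reach distribution-level error $\varepsilon$, for all Lipschitz losses on all Cartesian powers of the space, is
$$C\exp\!\big(-(\varepsilon+o(1))\sqrt{2\alpha\ln C}\,\big)\qquad(C\to\infty).$$
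If $\alpha=0$, no saving of this order is possible. No curvature assumption is made. The result characterizes the logarithmic Sobolev inequality, with its optimal constant, by a generalization property. Two other limits of the same error recover the Poincaré and Talagrand constants.

## 1 Introduction

In domain generalization, a learner sees a few domains and is judged on domains it has not seen. Even with unlimited data from each source, an error remains because the sources are themselves a finite sample. The size of this distribution-level error decides how many domains must be collected.

Wang, Bai, Yang and Xu (2026) relate this error to geometry. In their model, the domains average to a reference measure $\nu$ on a representation space, and their densities have squared $L^2(\nu)$ norm at most $C$. Under the curvature condition $\mathrm{CD}(K,\infty)$ with $K>0$, they obtain a confidence term that decreases with $K$, and conclude that curvature favors generalization. An upper bound, however, cannot show that curvature is the quantity responsible. This suggests a converse question: **if we know how many source domains a representation space requires, what do we know about its geometry?**

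Measure concentration provides a model for such a question. Curvature implies Gaussian concentration on all Cartesian powers of a space, and Gozlan (2009) showed that this dimension-free property is equivalent to Talagrand's transport inequality. Since the proof of Wang et al. uses curvature only through that inequality, one might expect the same answer here.

The answer turns out to be a strictly stronger property, the logarithmic Sobolev inequality. Our contributions are as follows.

- We bound the whole distribution-level error in terms of the log-Sobolev constant, with no remaining complexity term and no dependence on dimension.
- We show that these bounds are asymptotically exact, including the leading constant, for **every** representation space. This determines the required number of source domains.
- We deduce that the logarithmic Sobolev inequality is equivalent to a dimension-free domain generalization bound with the same constant.

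## 2 Preliminaries

This section fixes the geometric setting and recalls the existing bounds.

### 2.1 Functional Inequalities on the Representation Space

The representation space $(\mathbb Z,d,\nu)$ is a complete connected Riemannian manifold of positive dimension, without boundary. The probability measure $\nu$ has a smooth positive density. We give $\mathbb Z^N$ the Riemannian product metric and the measure $\nu^N$.

Let $\mathcal A=\mathbb R+C_c^\infty(\mathbb Z)$. For a probability density $\rho$, write $\mathrm H(\rho)=\int\rho\ln\rho\,d\nu$. The *Poincaré constant* $\lambda$, *Talagrand constant* $\tau$ and *log-Sobolev constant* $\alpha$ are the largest nonnegative numbers such that
$$\lambda\operatorname{Var}_\nu(f)\le\int|\nabla f|^2d\nu,\qquad \tau W_2^2(\rho\nu,\nu)\le2\mathrm H(\rho),\qquad \alpha\operatorname{Ent}_\nu(f^2)\le2\int|\nabla f|^2d\nu$$
for all $f\in\mathcal A$ and all densities $\rho$. We use the convention $1/0=\infty$.

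One always has $\alpha\le\tau\le\lambda<\infty$, and $\mathrm{CD}(K,\infty)$ implies $K\le\alpha$ (Otto and Villani, 2000; Bakry, Gentil and Ledoux, 2014).

### 2.2 Basic Notation for Domain Generalization

We identify a domain with its density. For $C>1$, a **$C$-regular meta-distribution** on $\mathbb Z^N$ is the law $\mathcal P$ of a random probability density $\rho$ with
$$\mathbb E\rho=1,\qquad \int\rho^2d\nu^N\le C\quad\text{almost surely}.$$
The source domains $\rho_1,\dots,\rho_m$ are independent draws from $\mathcal P$, and $\bar\rho=\frac1m\sum_i\rho_i$.

Given a loss $\ell$, a common labeling function $f^*$ and a hypothesis class $\mathcal H$, the distribution-level error is
$$F=\sup_{h\in\mathcal H}\int\ell(h,f^*)\,(1-\bar\rho)\,d\nu^N.$$

**Remark 1.** Wang et al. call $(C-1)^{-1/2}$ the invariance of the representation. They also allow $\mathcal P$ to be conditioned on a subfamily of domains after $\nu$ is fixed. We take the whole family, so that $\nu$ is the mean of the domains being sampled.

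**Theorem 1 (Curvature Bound; Wang et al., 2026).** *Assume $\mathrm{CD}(K,\infty)$ with $K>0$, together with their conditions on the space and the loss. With probability at least $1-\delta$,*
$$F\le2\,\mathbb E\hat{\mathcal R}+2\sqrt{\frac{(C-1)\ln(2/\delta)}{mK}},$$
*where $\hat{\mathcal R}$ is the Rademacher complexity of the domain risks.*

The first term is not estimated in that work, so the theorem does not yet give a number of source domains.

## 3 Main Result

We first define the worst-case error of a representation space. We then bound it from above, and finally show that the bounds are exact.

### 3.1 Definitions of the Dimension-Free Generalization Gap

Let $W_1(\rho,\rho')$ be the supremum of $\int f(\rho-\rho')\,d\nu^N$ over bounded 1-Lipschitz functions $f$. If every $\ell(h,f^*)$ is bounded and 1-Lipschitz, then $F\le W_1(\bar\rho,1)$. Equality holds for the absolute loss, $f^*=0$, and the class of all bounded nonnegative 1-Lipschitz hypotheses.

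**Definition 1 (Generalization Gap).**
$$G(m,C)=\sup_{N\ge1}\ \sup_{\mathcal P}\ \mathbb E\,W_1(\bar\rho,1),$$
where $\mathcal P$ ranges over the $C$-regular meta-distributions on $\mathbb Z^N$.

**Definition 2 (Required Number of Domains).**
$$m^*(\varepsilon,C)=\inf\{m\ge1:G(m,C)\le\varepsilon\}.$$

**Remark 2.** The condition $\mathrm{CD}(K,\infty)$ passes to Cartesian powers, so any bound that depends on the space only through $K$ holds uniformly in $N$. Definition 1 asks for the best bound with this uniformity.

### 3.2 Upper Bounds from Functional Inequalities

Put
$$\Delta=\ln\frac Cm,\qquad J(C)=\int_0^\infty\big(C^{2/(1+e^t)}-1\big)\,dt.$$

**Theorem 2 (Upper Bounds).** *For all $m\ge1$ and $C>1$,*
$$G(m,C)^2\le\min\left\{\frac{C-1}{\lambda m},\ \frac{2\ln(1+C/m)}{\tau},\ \frac{J(C)}{\alpha m}\right\},\tag{1}$$
*and $J(C)\sim2C/\ln C$ as $C\to\infty$. If $\alpha>0$, $2\le m\le C$ and $0<s\le1$, then also*
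$$\sqrt\alpha\,G(m,C)\le\sqrt{\frac{(1+s)\Delta(\Delta+1)}{2\ln m}}+\sqrt{\frac{\Delta}{s\ln m}}+\sqrt{\frac{J(m)}m}.\tag{2}$$

Appendix C contains the proof.

The first two bounds in (1) follow from standard arguments. For a fixed accuracy, both require a number of domains proportional to $C$. The bounds involving $\alpha$ show that $o(C)$ domains suffice.

### 3.3 Exact Asymptotics and a Characterization of the Log-Sobolev Inequality

**Theorem 3 (Exact Generalization Gap).** *For every representation space, the following limits hold in $(0,\infty]$, where $m$ may depend on $C$.*

*(a) If $C\downarrow1$, then* $\ \dfrac{m}{C-1}\,G(m,C)^2\to\dfrac1\lambda$.

*(b) If $C\to\infty$ and $\ln m=o(\ln C)$, then* $\ \dfrac{G(m,C)^2}{2\ln C}\to\dfrac1\tau$.

*(c) If $C\to\infty$, $\Delta\to\infty$ and $\Delta=o(\ln C)$, then* $\ \dfrac{2\ln C}{\Delta^2}\,G(m,C)^2\to\dfrac1\alpha$.

*(d) If $C\to\infty$ and $m/C\to\infty$, then* $\ \dfrac{m\ln C}{2C}\,G(m,C)^2\to\dfrac1\alpha$.

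*Part (c) remains true if Definition 1 is restricted to $N\le(\ln C)^4$ and to densities bounded by $C$.*

Appendix D contains the proof.

Parts (a) and (b) adapt known characterizations of $\lambda$ and $\tau$, and are included for comparison. Parts (c) and (d) are the main result. Talagrand's inequality governs the gap when the domains are far too few to generalize. By the time the gap falls to a constant, the log-Sobolev constant governs it. The lower bound in (c) holds for every choice of $m$ domains from the constructed family, so careful selection of the sources does not avoid it.

**Corollary 1 (Required Number of Domains).** *For every representation space and every $\varepsilon>0$,*
$$\lim_{C\to\infty}\frac{\ln\max\{1,\ C/m^*(\varepsilon,C)\}}{\sqrt{2\ln C}}=\varepsilon\sqrt\alpha.$$

**Corollary 2 (Characterization).** *For $\kappa>0$, the following are equivalent.*

1. *$\kappa\operatorname{Ent}_\nu(f^2)\le2\int|\nabla f|^2d\nu$ for all $f\in\mathcal A$.*
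2. *For all $N$, $m$, $C$ and every $C$-regular meta-distribution on $\mathbb Z^N$,*
$$\mathbb E\,W_1(\bar\rho,1)\le\sqrt{\frac{J(C)}{\kappa m}}.$$
3. *For some $\varepsilon>0$, and then for every $\varepsilon>0$, as $C\to\infty$,*
$$m^*(\varepsilon,C)\le C\exp\big(-(\varepsilon-o(1))\sqrt{2\kappa\ln C}\,\big).$$

Both corollaries are proved in Appendix E. They show that a geometric hypothesis can yield either of these generalization bounds only if it implies the logarithmic Sobolev inequality with the same constant.

## 4 Examples

We compare $\alpha$ with curvature in examples where the constants are understood. No numerical experiments are reported.

### 4.1 Impact of Curvature

The uniform measure on a $k$-dimensional sphere of radius $R$ has $K=(k-1)/R^2$ and $\alpha=k/R^2$ (see Bakry et al., 2014). Hence
$$m^*(\varepsilon,C)=C\exp\big(-(\varepsilon+o(1))\sqrt{2k\ln C}/R\big).$$
A smaller radius helps, which is the trend reported by Wang et al. But it also helps for $k=1$, where every power of the space is a flat torus.

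Now multiply the density of any $\nu$ by $e^u$, where $u$ is smooth with oscillation at most $\eta$, and renormalize. This changes $\alpha$ by a factor between $e^{-\eta}$ and $e^\eta$ (Holley and Stroock, 1987). A rapidly oscillating $u$ makes the curvature bound arbitrarily negative, while for small $\eta$ the limit in Corollary 1 barely moves.

### 4.2 Impact of the Transport Inequality

Cattiaux and Guillin (2006) constructed a measure on $\mathbb R$ with $\tau>0$ and $\alpha=0$. It has the property that Wang et al. extract from curvature. Nevertheless, the limit in Corollary 1 is zero, and the bound in Corollary 2(2) fails for every $\kappa>0$.

## 5 Conclusion

For Lipschitz losses, the dimension-free number of source domains required by a representation space determines its log-Sobolev constant exactly. Positive curvature is one way to make this constant large, but it is not necessary.

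The results concern the distribution-level error on smooth spaces, and do not address sampling within a domain. We have not determined the leading constant when $m$ is proportional to $C$, or when $m=C^\theta$ with $0<\theta<1$.

### AI Use Statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## Appendix A. Related Work

### A.1 Domain Generalization and Averages of Random Measures

The meta-distribution model goes back to Blanchard et al. (2011). Dwork et al. (2025) characterize the number of domains needed for a different learning objective, using a combinatorial dimension. Our objects are those of Wang et al. (2026).

The closest earlier upper bound we know is that of Goldfeld et al. (2019). For Gaussian-smoothed empirical measures, they combine a transport inequality with a $\chi^2$ estimate, and that argument gives the second bound in (1). Inequality (4) below is a standard soft-covering estimate (Hayashi, 2011).

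Heat smoothing followed by a negative Sobolev norm is the method of Ambrosio et al. (2019) for optimal matching. The logarithm gained in $J$ has the same source as that in Talagrand's $L^1$–$L^2$ inequality (see Cordero-Erausquin and Ledoux, 2012).

### A.2 Dimension-Free Characterizations

Gozlan (2009), Gozlan et al. (2015), and Lacker and Yeung (2020) characterize the Talagrand, Poincaré and transport-information inequalities, respectively, by concentration on Cartesian powers. Theorem 3(a) and (b) rest on the ideas of the first two papers.

Taking tensor powers of a near-extremal function to produce small sets is also a known device. See Samorodnitsky (2008) for Faber–Krahn inequalities and Yu (2022) for isoperimetric exponents. Those results concern a single set. Here a whole family of domains must average exactly to the reference measure, and the test function must be globally Lipschitz. We know of no earlier form of Theorem 3(c), Theorem 3(d) or the corollaries.

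## Appendix B. Results Used in the Proofs

Integrals and norms are taken with respect to the relevant power of $\nu$ unless another measure is shown.

**Tensorization** (Bakry et al., 2014). Each inequality of Section 2.1 holds on $\mathbb Z^N$ with the same constant.

**Hypercontractivity** (Gross, 1975). Let $P_t$ be the symmetric Markov semigroup of the Dirichlet form $\int|\nabla f|^2$ on $\mathbb Z^N$. By completeness, the form domain contains all bounded Lipschitz functions, and $P_t1=1$. For $p>1$,
$$\|P_tf\|_q\le\|f\|_p\qquad\text{when }q-1=e^{2\alpha t}(p-1).$$

**Kantorovich duality** (Villani, 2009, Theorem 5.10). $W_2^2(\mu,\nu)$ is the supremum of $\int u\,d\mu-\int v\,d\nu$ over bounded continuous $u,v$ with $u(x)-v(y)\le d(x,y)^2$.

**Local limit theorem** (Stone, 1965). Let $S_n$ be a sum of $n$ i.i.d. nonlattice variables with mean $H_0$ and variance $\sigma^2\in(0,\infty)$. For each bounded interval $I$, uniformly in $y\in\mathbb R$,
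$$\sigma\sqrt{2\pi n}\ \mathbb P(S_n-y\in I)=|I|\,e^{-(y-nH_0)^2/(2n\sigma^2)}+o(1).$$

## Appendix C. Proof of Theorem 2

Fix a $C$-regular meta-distribution on $\mathbb Z^N$. In each bound we may assume that the constant in the denominator is positive.

**(1) Moments along the semigroup.** For $0<r\le1$, Jensen's inequality under $\rho\nu^N$ gives $\int\rho^{1+r}\le C^r$. Apply hypercontractivity with $q=1+s$ and $p=1+se^{-2\alpha t}$. This gives
$$\int(P_t\rho)^{1+s}\le C^{\,s(1+s)/(e^{2\alpha t}+s)}\qquad(0<s\le1).\tag{3}$$

**(2) A Hilbert norm.** Suppose $\lambda>0$, which holds in particular if $\alpha>0$. For centered $u\in L^2$, set
$$\|u\|_{-1}^2=\int_0^\infty\|P_{t/2}u\|_2^2\,dt.$$
By the spectral theorem, this is a Hilbert norm satisfying
$$\|u\|_{-1}^2\le\|u\|_2^2/\lambda,\qquad \int fu\le\|\nabla f\|_2\|u\|_{-1}.$$
The functions $\rho_i-1$ are independent with mean zero, so
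$$\big(\mathbb EW_1(\bar\rho,1)\big)^2\le\mathbb E\|\bar\rho-1\|_{-1}^2=\frac1m\mathbb E\|\rho-1\|_{-1}^2.$$
This proves the first bound in (1). By (3) with $s=1$,
$$\|\rho-1\|_{-1}^2\le\int_0^\infty\big(C^{2/(1+e^{\alpha t})}-1\big)\,dt=\frac{J(C)}\alpha,$$
which proves the third.

The substitution $v=2/(1+e^t)$ gives
$$J(C)=\int_0^1\frac{2(C^v-1)}{v(2-v)}\,dv.$$
For fixed $\eta\in(0,1)$, the interval $[0,1-\eta]$ contributes $O(C^{1-\eta})$. The weight $2/(v(2-v))$ tends to $2$ as $v\to1$. Hence $J(C)\sim2C/\ln C$.

**(3) Entropy of the average.** By symmetry, and Jensen's inequality in $\rho_2,\dots,\rho_m$,
$$\mathbb E\,\mathrm H(\bar\rho)=\mathbb E\int\rho_1\ln\bar\rho\le\mathbb E\int\rho_1\ln(1+\rho_1/m).$$
Using either Jensen's inequality again or $\ln(1+x)\le x^s/s$, we obtain
$$\mathbb E\,\mathrm H(\bar\rho)\le\min\Big\{\ln(1+C/m),\ \frac1{sm^s}\mathbb E\int\rho^{1+s}\Big\}.\tag{4}$$
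Since $W_1\le W_2$, the second bound in (1) follows.

**(4) Cost of smoothing.** We claim that every density $\xi\in L^2$ satisfies
$$W_1(\xi,P_t\xi)^2\le t\,\mathrm H(\xi).\tag{5}$$
Let $\xi_r=P_r\xi+\eta$ with $\eta>0$. For $r>0$,
$$\frac d{dr}\int\xi_r\ln\xi_r=-\int\frac{|\nabla\xi_r|^2}{\xi_r},$$
and $\int\xi_t\ln\xi_t\ge0$. For bounded 1-Lipschitz $f$, Cauchy–Schwarz therefore gives
$$\int f(\xi-P_t\xi)=\int_0^t\!\!\int\langle\nabla f,\nabla\xi_r\rangle\,dr\le\Big(t(1+\eta)\int\xi_0\ln\xi_0\Big)^{1/2}.$$
Letting $\eta\to0$ proves (5).

**(5) Combining the estimates.** Define
$$t_s=\frac1{2\alpha}\ln\Big(1+\frac{(1+s)\Delta}{\ln m}\Big)\le\frac{(1+s)\Delta}{2\alpha\ln m}.$$
At this time, (3) reads $\int(P_{t_s}\rho)^{1+s}\le m^s$. The smoothed domains are still independent with mean $1$. Thus (4) gives
$$\mathbb E\,\mathrm H(\bar\rho)\le\Delta+1,\qquad \mathbb E\,\mathrm H(P_{t_s}\bar\rho)\le1/s.$$
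At time $t_1\ge t_s$, the law of $P_{t_1}\rho$ is $m$-regular. Apply (5) on $[0,t_s]$ and on $[t_s,t_1]$, and then use (1):
$$\mathbb EW_1(\bar\rho,1)\le\sqrt{t_s(\Delta+1)}+\sqrt{t_1/s}+\sqrt{\frac{J(m)}{\alpha m}}.$$
This proves (2). ∎

## Appendix D. Proof of Theorem 3

The upper limits in (a), (b) and (d) follow from (1). In (c), we have $\ln m\sim\ln C$, and the last two terms of (2) are $o(\Delta/\sqrt{\ln C})$ for fixed $s$. Letting $s\to0$ gives the upper limit.

The lower limits require four lemmas.

### D.1 Constructing Meta-Distributions

**Lemma 1 (Correcting the Mean).** *Let $(\rho_T)$ be a finite family of bounded densities, permuted transitively by a group of measure-preserving maps. Let $b$ be their average, and put*
$$\rho_T'=\frac{\rho_T}{\max(1,b)}+(1-b)_+.$$
*Then the $\rho_T'$ are probability densities with average $1$, and*
$$\rho_T'\le\rho_T+1,\qquad\|\rho_T'-\rho_T\|_1=\|b-1\|_1,\qquad\|\rho_T'-\rho_T\|_2\le\|\rho_T\|_\infty\|b-1\|_2.$$

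*Proof.* The average of $\rho'_T$ is $\min(b,1)+(1-b)_+=1$, and the average of $|\rho_T'-\rho_T|$ is $|b-1|$. By transitivity, the integrals of these functions do not depend on $T$. This gives $\int\rho'_T=1$ and the $L^1$ identity. The other two bounds hold pointwise, since $\|\rho_T\|_\infty\ge1$. ∎

**Lemma 2 (Independent Blocks).** *Let $\rho$ be a bounded density on $\mathbb Y=\mathbb Z^n$ with $\|\rho\|_2^2<C$. For every bounded 1-Lipschitz $f$ on $\mathbb Y^m$,*
$$G(m,C)\ge\int f(y)\,\frac1m\sum_{j=1}^m\big(\rho(y_j)-1\big).$$

*Proof.* On $\mathbb Y^M$, apply Lemma 1 to the densities $y\mapsto\rho(y_j)$ for $j\le M$. Their average satisfies $\|b-1\|_2^2\le C/M$. For large $M$, the uniform law on the corrected densities is therefore $C$-regular.

With probability at least $1-m^2/M$, the sampled indices are distinct. On that event, use $f$ on the sampled blocks as the test function. The correction changes its integral by at most $\|f\|_\infty\|b-1\|_1$. Off that event, $W_1\ge0$. Let $M\to\infty$. ∎

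### D.2 Constructing Test Functions

**Lemma 3 (From Energy to a Lipschitz Bound).** *Let $\varphi$ be smooth on $\mathbb Y=\mathbb Z^n$, with $\int\varphi=0$, $\int\varphi^2=1$ and $\int|\nabla\varphi|^2\le a^2$. Suppose that*
$$|\varphi|\le B,\qquad|\nabla\varphi|\le Ba,\qquad\|\nabla^2\varphi\|_{\rm op}\le Ba^2.$$
*Let $\Phi=k^{-1/2}\sum_{j\le k}\varphi(y_j)$. If $0<\delta<1/3$ and $B/\sqrt k\le\delta^3$, there is a bounded function $f$ on $\mathbb Y^k$ with*
$$\operatorname{Lip}(f)\le(1+3\delta)a,\qquad\|f-\Phi\|_2\le3\delta.$$

*Proof.* Put $U=|\nabla\Phi|/a$. Independence gives
$$\int U^2\le1,\qquad\operatorname{Var}(U^2)\le B^2/k\le\delta^6,\qquad\int\Phi^4\le3+B^2/k\le4.$$
The Hessian of $\Phi$ is block diagonal, so $U$ is $\delta^3a$-Lipschitz.

Let $\tilde\Phi$ be $\Phi$ clipped to $[-1/\delta,1/\delta]$. Let $\chi$ equal $1$ on $[0,1+\delta]$, vanish on $[1+2\delta,\infty)$, and be linear in between. Set $f=\tilde\Phi\,\chi(U)$. This function is locally Lipschitz, and almost everywhere
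$$|\nabla f|\le(1+2\delta)a+\delta^{-2}\delta^3a=(1+3\delta)a.$$
Next, $\|\Phi-\tilde\Phi\|_2^2\le\delta^2\int\Phi^4\le4\delta^2$. By Chebyshev's inequality, the set $\{U>1+\delta\}$ has measure at most $\delta^4/4$. Hence $\|\tilde\Phi-f\|_2\le\delta/2$, which completes the proof. ∎

The next lemma converts a near-extremizer of the log-Sobolev inequality into a function with controlled gradient and an exponential tail at probability $1/C$.

**Lemma 4 (Exponential Tail).** *Fix $\alpha'>\alpha$. There are $\psi\in\mathcal A$ with $\int e^\psi=1$, integers $n\asymp\ln C$ and numbers $\beta_n\asymp\sqrt n$ with the following property. On $\mathbb Z^n$, put*
$$X(y)=\sum_{i=1}^n\psi(y_i)-\ln\frac C{\beta_n},\qquad\Omega=\{|\nabla X|^2>2\alpha'\ln C\}.$$
*Then, as $C\to\infty$:*

*(i) $C\int g(X)\to\int_{\mathbb R}g(x)e^{-x}dx$ if $g\in C_c(\mathbb R)$ or $g$ is the indicator of a bounded interval;*

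*(ii) for large $C$, $\ C\nu^n(X\ge-x)\le4e^x$ for all $x\in\mathbb R$;*

*(iii) $C\nu^n(\Omega\cap\{X\ge-x\})=o(1/n)$ for each fixed $x$.*

*Proof.* Choose $f\in\mathcal A$ with $2\int|\nabla f|^2<\alpha'\operatorname{Ent}(f^2)$. Replacing $f$ by $\sqrt{f^2+\eta}$ preserves this strict inequality for small $\eta>0$. Normalize so that $\int f^2=1$, and put $\psi=\ln f^2$ and $\mu=e^\psi\nu$. Then
$$H_0:=\int\psi\,d\mu>0,\qquad\int|\nabla\psi|^2d\mu<2\alpha'H_0.$$
The function $\psi$ is nonconstant and $\mathbb Z$ is connected. Its law under $\mu$ therefore has a nondegenerate interval as its support, and is nonlattice. Let $\sigma^2$ be its variance, and set
$$n=\lfloor\ln C/H_0\rfloor,\qquad\beta_n=\sigma\sqrt{2\pi n}.$$
Then
$$C\,d\nu^n=\beta_ne^{-X}d\mu^n,\qquad\int X\,d\mu^n=O(\ln n).\tag{6}$$

The local limit theorem gives $\beta_n\mu^n(X\in I)\to|I|$ for bounded intervals $I$. Together with (6) and approximation by step functions, this proves (i).

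For large $C$, the same theorem gives $\beta_n\mu^n(X\in I)\le2$ for all unit intervals $I$. So (6) yields
$$C\nu^n(X\ge-x)\le2\sum_{j\ge0}e^{x-j}\le4e^x,$$
which is (ii).

Finally, $|\nabla X|^2=\sum_i|\nabla\psi(y_i)|^2$ has bounded summands, and $2\alpha'\ln C\ge2\alpha'H_0n$. Hoeffding's inequality gives $\mu^n(\Omega)\le e^{-cn}$ for some $c>0$. Now (iii) follows from (6). ∎

### D.3 The Lower Limits

Throughout, $\delta>0$ is small and fixed. Implied constants may depend on the fixed auxiliary functions, but not on $C$ or $m$.

**Part (a).** Let $\lambda'>\lambda$. Choose $\varphi\in\mathcal A$ with mean $0$, variance $1$ and $\int|\nabla\varphi|^2\le\lambda'$. Apply Lemma 3 with $k$ large, and subtract the mean of the resulting function. We obtain a bounded centered $u$ on $\mathbb Z^k$ with
$$\|u\|_2\ge1-3\delta,\qquad\operatorname{Lip}(u)\le(1+3\delta)\sqrt{\lambda'}.$$
For $C$ near $1$, the function $\rho=1+(1-\delta)\sqrt{C-1}\,u/\|u\|_2$ is a density with $\|\rho\|_2^2<C$. Lemma 2, with $f=\sum_ju(y_j)/(\sqrt m\operatorname{Lip}u)$, gives for every $m$
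$$G(m,C)\ge\frac{(1-\delta)(1-3\delta)}{1+3\delta}\sqrt{\frac{C-1}{\lambda'm}}.$$
Let $C\downarrow1$, then $\delta\to0$ and $\lambda'\downarrow\lambda$.

**Part (b).** Let $\tau'>\tau$. By duality, there are a measure $\mu$ of relative entropy $H_0\in(0,\infty)$ and bounded continuous $u,v$ with
$$u(x)-v(y)\le d(x,y)^2,\qquad w:=\int u\,d\mu-\int v\,d\nu>2H_0/\tau'.$$
Put $n=\lfloor\ln(C/2)/(H_0+\delta)\rfloor$ and
$$A=\Big\{x\in\mathbb Z^n:\ \frac1n\sum_iu(x_i)\ge\int u\,d\mu-\delta,\quad\frac1n\sum_i\ln\frac{d\mu}{d\nu}(x_i)\le H_0+\delta\Big\}.$$
The law of large numbers gives $\mu^n(A)\to1$. Hence $\nu^n(A)\ge2\mu^n(A)/C>1/C$ for large $C$.

Let $r^2=n(w-2\delta)$. If $d(y,A)<r$, then $\frac1n\sum_iv(y_i)\ge\int v\,d\nu+\delta$. By Hoeffding's inequality, this has $\nu^n$-probability at most $e^{-cn}$ for some $c>0$.

Apply Lemma 2 with $\rho=\mathbf 1_A/\nu^n(A)$ and $f=\max_j(r-d(y_j,A))_+$. It gives $G(m,C)\ge r(1-me^{-cn})$. Since $m=e^{o(n)}$,
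$$\liminf\frac{G(m,C)^2}{2\ln C}\ge\frac{w-2\delta}{2(H_0+\delta)}.$$
Let $\delta\to0$ and $\tau'\downarrow\tau$.

**Part (c).** Fix $\alpha'>\alpha$ and take $X$ from Lemma 4.

*(1) A set with a small neighborhood.* Put
$$A=\{-1\le X\le0\}\setminus\Omega,\qquad\rho=\frac{\mathbf 1_A}{\nu^n(A)},\qquad r=\frac{(1-\delta)\Delta}{\sqrt{2\alpha'\ln C}}.$$
By (i) and (iii), $C\nu^n(A)\to e-1$. Thus $\rho\le2C/3$ for large $C$.

The Hessian of $X$ is block diagonal, so its operator norm is bounded independently of $n$. If $d(y,A)<r$, Taylor's formula along a minimizing geodesic from a nearby point of $A$ gives
$$X(y)\ge-1-(1-\delta)\Delta-O(r^2)\ge-(1-\delta/2)\Delta.$$
The last step holds for large $C$, because $\Delta\to\infty$ and $r^2=O(\Delta^2/\ln C)=o(\Delta)$. By (ii),
$$m\,\nu^n\big(d(\cdot,A)<r\big)\le4e^{-\delta\Delta/2}\to0.\tag{7}$$

*(2) The meta-distribution.* Let $N=n^3$, which is at most $(\ln C)^4$ for large $C$. Split the coordinates into $n$ groups of size $n^2$. An index $T$ selects one coordinate from each group. Write $z_T\in\mathbb Z^n$ for the selected coordinates, and set $\rho_T(z)=\rho(z_T)$. Permutations within the groups act transitively on this family. Let $b$ be its average.

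We have
$$\rho\le Ce^{X+1}=e\beta_n\prod_ie^{\psi(y_i)}.$$
With $B_0=\sup e^\psi$, the marginal density $\rho^Q$ of $\rho$ on a set $Q$ of coordinates is therefore at most $e\beta_nB_0^{|Q|}$. If $T$ and $T'$ agree exactly in the groups indexed by $Q$, then
$$\int\rho_T\rho_{T'}=\int(\rho^Q)^2\le e\beta_nB_0^{|Q|},$$
and the integral equals $1$ when $Q$ is empty. For independent uniform $T$ and $T'$, the size $|Q|$ is binomial with parameters $n$ and $n^{-2}$. Hence
$$\|b-1\|_2^2\le e\beta_n\big((1+B_0/n^2)^n-1\big)=O(n^{-1/2}).$$
Lemma 1 now gives densities $\rho'_T\le2C/3+1\le C$ with average $1$ and $\|\rho'_T-\rho_T\|_1=o(1)$. Their uniform law is $C$-regular.

*(3) The test function.* For any $T_1,\dots,T_m$, let
$$f(z)=\max_{i\le m}\big(r-d(z_{T_i},A)\big)_+.$$
This function is 1-Lipschitz, takes values in $[0,r]$, and equals $r$ wherever some $\rho_{T_i}$ is positive. Therefore $\int f\rho'_{T_i}\ge(1-o(1))r$ uniformly in $i$, while (7) gives $\int f=o(r)$.

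It follows that $G(m,C)\ge(1-o(1))r$, already within the restricted class in the theorem. Let $\delta\to0$ and $\alpha'\downarrow\alpha$.

**Part (d).** Fix $\alpha'>\alpha$ and again take $X$ from Lemma 4.

*(1) A profile.* There is a nonnegative $g\in C_c^\infty(\mathbb R)$ with
$$\int ge^{-x}dx=1,\qquad\int g^2e^{-x}dx=1-\delta,\qquad\int(g')^2e^{-x}dx\le\Big(\frac14+\delta\Big)\int g^2e^{-x}dx.$$
Indeed, for $g=e^{x/2}w$ we have
$$\int(g')^2e^{-x}dx=\int(w')^2dx+\frac14\int w^2dx,$$
so a sufficiently wide bump $w$ gives the inequality. Replacing $g$ by $cg(\cdot-x_0)$ preserves it, and multiplies the first two integrals by $ce^{-x_0}$ and $c^2e^{-x_0}$. Both normalizations can thus be met.

*(2) A density of small energy.* Put $\rho=g(X)/\int g(X)$, $v=\|\rho-1\|_2$ and $\varphi=(\rho-1)/v$. By (i),
$$v^2\sim(1-\delta)C,\qquad C\operatorname{Var}g(X)\to1-\delta.$$
In particular, $\|\rho\|_2^2<C$ for large $C$.

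Outside $\Omega$ we have $|\nabla X|^2\le2\alpha'\ln C$. On $\Omega$ we use $|\nabla X|^2=O(n)$ and (iii). For large $C$, this gives
$$\int|\nabla\varphi|^2=\frac{\int g'(X)^2|\nabla X|^2}{\operatorname{Var}g(X)}\le a^2:=\Big(\frac12+4\delta\Big)\alpha'\ln C.$$
The chain rule also gives
$$|\varphi|=O(\sqrt C),\qquad|\nabla\varphi|=O(\sqrt{Cn}),\qquad\|\nabla^2\varphi\|_{\rm op}=O(n\sqrt C).$$

*(3) The test function.* Since $a^2\asymp n$, the hypotheses of Lemma 3 hold with $B=O(\sqrt C)$. Since $m/C\to\infty$, we may take $k=m$. Let $f$ be the resulting function.

We have $\frac1m\sum_j(\rho(y_j)-1)=v\Phi/\sqrt m$ and $\int f\Phi\ge1-3\delta$. Lemma 2, applied to $f/((1+3\delta)a)$, gives
$$G(m,C)\ge\frac{1-3\delta}{1+3\delta}\cdot\frac v{a\sqrt m}.$$
Consequently,
$$\liminf\frac{m\ln C}{2C}\,G(m,C)^2\ge\Big(\frac{1-3\delta}{1+3\delta}\Big)^2\frac{1-\delta}{(1+8\delta)\alpha'}.$$
Let $\delta\to0$ and $\alpha'\downarrow\alpha$.

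None of the four lower bounds assumed that $\lambda$, $\tau$ or $\alpha$ is positive, so the infinite limits are covered as well. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 1.** An average of $m+1$ densities is the mean of its leave-one-out averages. By convexity of $W_1$, the gap $G(m,C)$ is therefore nonincreasing in $m$.

For $c>0$, put $m_c=\lceil Ce^{-c\sqrt{2\ln C}}\rceil$. Theorem 3(c) gives $G(m_c,C)\to c/\sqrt\alpha$. Thus, for large $C$, we have $m^*\le m_c$ if $c<\varepsilon\sqrt\alpha$, and $m^*>m_c$ if $c>\varepsilon\sqrt\alpha$. This proves the limit. When $\alpha=0$, the second statement alone suffices. ∎

**Proof of Corollary 2.** Statement 1 says that $\alpha\ge\kappa$, and it implies statement 2 by (1). Conversely, statement 2, Theorem 3(d) and $J(C)\sim2C/\ln C$ give $1/\alpha\le1/\kappa$. Statements 1 and 3 are equivalent by Corollary 1. ∎
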